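# Convergence of the ADMM for Statistical Multiresolution Estimation: A Proof without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Frick, Marnitz and Munk on the convergence of the alternating direction method of multipliers (ADMM) for statistical multiresolution estimators, including its version with summable errors. The usual proofs first obtain a saddle point from convex duality and then compare the iterates with it. We observe instead that a weighted mean of the iterates and a Slater point is exactly feasible. Jensen's inequality then replaces the saddle point, and neither a solution nor a Lagrange multiplier has to be constructed beforehand.

## 1. Introduction

Suppose that a signal $u^0$ in a Hilbert space $U$ is observed through a linear operator $K$ on the grid $X=\{1,\dots,m\}^d$, so that the data are $Y=Ku^0+\text{noise}$. Frick, Marnitz and Munk [6] estimate $u^0$ by the most regular signal whose residual passes a multiscale test for noise, and they compute this estimator by the ADMM. Their main theorem is that the iteration converges [6, Thm. 2.2], even if its subproblems are solved with summable errors [6, Prop. A.2]. The purpose of this note is to prove both statements from the definition of convexity and the weak lower semi-continuity of the objective.

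### 1.1. Statistical Multiresolution Estimation

Given weights $\omega^S\in\mathbb R^X$ indexed by $S\in\mathcal S$, a transformation $\Lambda$ and a threshold $q$, a *statistical multiresolution estimator* is a solution of

$$
\inf_{u\in U}J(u)\quad\text{s.t.}\quad T(Y-Ku)\le q,\qquad\text{where}\quad T(v)=\max_{S\in\mathcal S}|\langle\omega^S,\Lambda(v)\rangle| . \tag{1}
$$

The convex functional $J$ need not be smooth or strictly convex, and $K$ need not be injective.

### 1.2. Proof Strategies and Related Work

**1.2.1. Saddle point arguments.** The proof in [6] has three stages. A saddle point is obtained from the duality theory in [4]. A Lyapunov inequality centered at this point is imported from a computation of some twenty displayed steps in Fortin and Glowinski [5]. Further estimates then show that cluster points are optimal.

A widely used form of the Lyapunov argument is in [1, App. A]. Alternatively, the ADMM can be reduced to Douglas–Rachford splitting [3, 7]. The shortest analyses of the latter that we know are those of Svaiter [13] and of Davis and Yin [2]. All of these start from a saddle point or an equivalent fixed point. To deduce the theorem of [6] from them, one must add an existence proof for minimizers and a multiplier rule, which rests on a separation theorem. Ryu, Liu and Yin [12] work without a saddle point, but they use strong duality and the asymptotic theory of nonexpansive maps without fixed points.

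**1.2.2. An averaging argument.** We bound $\sum_{k\le n}J(u_k)$ from above and below in terms of the accumulated constraint violation $s_n$. The upper bound comes from the algorithm and contains the term $-\|s_n\|^2$. The lower bound is linear in $\|s_n\|$, because a Slater point with weight proportional to $\|s_n\|$ absorbs the whole violation. Hence $s_n$ is bounded, and the theorem follows.

Each ingredient has a precedent.

- The one-step inequality (6) is an inexact form of an inequality of Davis and Yin [2]. It is summed in the same way in [12, Lemmas 4 and 5].
- Playing a quadratic upper bound against a linear lower bound is the method of Neely [9] and Yu and Neely [14, Lemmas 8 and 9]. They treat other algorithms and take the lower bound from a Lagrange multiplier.
- Restoring feasibility by mixing with a Slater point is the device behind Robinson's error bound [10].
- Inequality (10) goes back to Minty [8]; see also [13, Lemma 1.2].

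Our contribution is to combine them so that duality drops out of the convergence proof. We are not aware of an earlier proof along these lines.

### 1.3. Organization of the Paper

Section 2 states the assumptions, the algorithm and the main result, Theorem 2.1. Section 3 discusses what has been saved. The proofs are in Appendix A, where Lemma A.1 and Proposition A.2 make up the entire proof of the main result.

## 2. Computational Methodology

### 2.1. Basic Assumptions and Notation

We work in the setting of [6]. The space $H=\mathbb R^X$ is Euclidean, $U$ is a real Hilbert space, $K:U\to H$ is linear and bounded, and $J:U\to\mathbb R$ is convex and lower semi-continuous. Of the statistic $T$ we use only that it is continuous and that the closed set

$$
\mathcal C=\{v\in H: T(v)\le q\}
$$

is convex. We call $u\in U$ *feasible* if $Y-Ku\in\mathcal C$, and we write $J_*$ for the infimum in (1).

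**Assumption A.**

i) There is $u^\circ\in U$ with $T(Y-Ku^\circ)<q$.

ii) For each $c\in\mathbb R$, the set $\{u\in U: T(Y-Ku)+J(u)\le c\}$ is bounded.

In [6] these conditions are imposed for all data vectors, whereas we need them only for $Y$. Remark A.3 compares the formulations in detail.

### 2.2. Alternating Direction Method of Multipliers

With the residual as a second variable, (1) reads

$$
\inf_{u\in U,\ v\in\mathcal C}J(u)\quad\text{s.t.}\quad Ku+v=Y. \tag{2}
$$

**Algorithm 1.** Fix $\lambda>0$ and put $u_0=0$, $p_0=0$. For $k=1,2,\dots$ choose

$$
\begin{aligned}
v_k&=\operatorname*{argmin}_{v\in\mathcal C}\ \|Ku_{k-1}+v-Y-\lambda p_{k-1}\|^2,\\
u_k&\in\operatorname*{argmin}_{u\in U}\ \tfrac12\|Ku+v_k-Y-\lambda p_{k-1}\|^2+\lambda J(u),\\
p_k&=p_{k-1}-(Ku_k+v_k-Y)/\lambda .
\end{aligned}
$$

**Theorem 2.1** ([6, Thm. 2.2]). *Let Assumption A hold and let $\{(u_k,v_k)\}_{k\ge1}$ be produced by Algorithm 1. Then this sequence is bounded in $U\times H$, each of its weak cluster points solves (2), and*

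$$
\sum_{k\ge1}\Big(\|Ku_k+v_k-Y\|^2+\|K(u_k-u_{k-1})\|^2\Big)<\infty .
$$

**Remark 2.2.** The proof allows arbitrary starting values and summable errors in both subproblems (Proposition A.2). It also shows that $\{p_k\}$ is bounded.

For completeness we also recover the stopping estimate [6, Thm. 2.4], with smaller constants. It plays no part in the proof of Theorem 2.1. Its statement refers to a *saddle point*, that is, a triple $(\hat u,\hat v,\hat p)\in U\times\mathcal C\times H$ with $K\hat u+\hat v=Y$ and

$$
D(u):=J(u)-J(\hat u)-\langle\hat p,K(u-\hat u)\rangle\ge0\quad\forall u\in U,\qquad \langle\hat p,v-\hat v\rangle\le0\quad\forall v\in\mathcal C. \tag{3}
$$

**Theorem 2.3.** *Let $(\hat u,\hat v,\hat p)$ be a saddle point. If $\|Ku_k+v_k-Y\|\le\tau$ and $\|K(u_k-u_{k-1})\|\le\tau$ at some step $k\ge1$ of Algorithm 1, then*

$$
0\le D(u_k)\le\tau\Big(\sqrt2\,\|\hat p\|+\frac{\sqrt2\,\|K\hat u\|+\tau}{\lambda}\Big).
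$$

## 3. Conclusion and Outlook

One convex combination has replaced the existence theorem for minimizers and the multiplier rule. No dual problem, subdifferential calculus or fixed point theory is needed. Moreover, the single inequality (6) serves both to bound the iterates and to identify their cluster points, and the errors enter only as additive terms.

The saving relies on Slater's condition, which is the hypothesis of [6]. If a saddle point is assumed instead, the arguments of [2, 13] are also short, and they cover constraint sets without interior. It would be interesting to know which weaker constraint qualifications admit an equally direct averaging proof.

## Appendix A. Proofs

Let $u_0\in U$ and $p_0\in H$ be arbitrary, and let $\varepsilon_k,\delta_k\ge0$ be summable. We consider any sequence $(u_k,v_k,p_k)\in U\times\mathcal C\times H$, $k\ge1$, such that

$$
\langle\lambda p_{k-1}-(Ku_{k-1}+v_k-Y),\,v-v_k\rangle\le\lambda\varepsilon_k\qquad\forall v\in\mathcal C, \tag{4a}
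$$

$$
J(u_k)-J(u)\le\langle p_k,K(u_k-u)\rangle+\delta_k\qquad\forall u\in U, \tag{4b}
$$

$$
\lambda(p_{k-1}-p_k)=Ku_k+v_k-Y. \tag{4c}
$$

This is the inexact scheme of [6, App. A], with (4c) substituted into the second inequality. Algorithm 1 satisfies it with $\varepsilon_k=\delta_k=0$. To see this, compare $v_k$ with $v_k+\theta(v-v_k)$ and $u_k$ with $u_k+\theta(u-u_k)$, use the convexity of $J$, divide by $\theta$ and let $\theta\downarrow0$.

For $k,n\ge1$ put

$$
z_k=Ku_k+\lambda p_k,\qquad r_k=Ku_k+v_{k+1}-Y,\qquad s_n=r_1+\dots+r_n,\qquad s_0=0 .
$$

By (4c),

$$
z_{k+1}=Y+\lambda p_k-v_{k+1}=z_k-r_k=z_1-s_k. \tag{5}
$$

**Lemma A.1.** *Under Assumption A, the sequence $\{z_k\}$ is bounded, $\sum_k\|r_k\|^2<\infty$, and $\limsup_k J(u_k)\le J_*$.*

*Proof. Upper bound.* Let $u$ be feasible. Inequality (4a) at step $k+1$, with $v=Y-Ku$, reads

$$
\langle\lambda p_k-r_k,\ K(u_k-u)-r_k\rangle\le\lambda\varepsilon_{k+1}.
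$$

By (5), its left side equals $\lambda\langle p_k,K(u_k-u)\rangle-\langle r_k,z_{k+1}-Ku\rangle$. So (4b) gives

$$
\lambda\big(J(u_k)-J(u)\big)\le\langle r_k,z_{k+1}-Ku\rangle+\lambda(\delta_k+\varepsilon_{k+1}). \tag{6}
$$

Insert $z_{k+1}=z_1-s_k$, use $2\langle r_k,s_k\rangle=\|s_k\|^2-\|s_{k-1}\|^2+\|r_k\|^2$, and sum over $k\le n$. With $E=\lambda\sum_{k\ge1}(\delta_k+\varepsilon_{k+1})$ we obtain

$$
\lambda\sum_{k=1}^n\big(J(u_k)-J(u)\big)\le\|z_1-Ku\|\,\|s_n\|-\frac12\|s_n\|^2-\frac12\sum_{k=1}^n\|r_k\|^2+E. \tag{7}
$$

Let $u$ run through a minimizing sequence of (1). Such a sequence exists by Assumption A i) and is bounded by Assumption A ii), so $\|z_1-Ku\|\le R$ along it for some constant $R$. Hence $J_*$ is finite, and (7) holds for every $n$ with $J_*$ and $R$ in place of $J(u)$ and $\|z_1-Ku\|$.

*Lower bound.* By Assumption A i) and the continuity of $T$, the set $\mathcal C$ contains a closed ball of some radius $\rho>0$ about $Y-Ku^\circ$. Given $n$, write $s_n=th$ with $t=\|s_n\|/\rho$ and $\|h\|\le\rho$. The weighted mean

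$$
\bar u=\frac{u_1+\dots+u_n+t\,u^\circ}{n+t}
$$

is feasible, because $Y-Ku_k=v_{k+1}-r_k$ gives

$$
Y-K\bar u=\frac{v_2+\dots+v_{n+1}+t\,(Y-Ku^\circ-h)}{n+t}\in\mathcal C .
$$

By Jensen's inequality, $(n+t)J_*\le\sum_{k\le n}J(u_k)+tJ(u^\circ)$. That is,

$$
\sum_{k=1}^n\big(J(u_k)-J_*\big)\ge-L\|s_n\|,\qquad L=\frac{J(u^\circ)-J_*}{\rho}. \tag{8}
$$

*Comparison.* With $M=R+\lambda L$, the bounds (7) and (8) yield

$$
\big(\|s_n\|-M\big)^2+\sum_{k=1}^n\|r_k\|^2\le M^2+2E\qquad\text{for all }n. \tag{9}
$$

In view of (5), this proves the first two assertions. They imply that the right side of (6) tends to zero for each feasible $u$, which proves the third. ∎

The next proposition is [6, Prop. A.2]. It contains Theorem 2.1.

**Proposition A.2.** *Under Assumption A, the conclusions of Theorem 2.1 hold for every sequence satisfying (4a)–(4c).*

*Proof.* Let $j,k\ge1$. Adding (4b) at step $k$ with $u=u_j$ to (4b) at step $j$ with $u=u_k$ gives $\langle p_k-p_j,K(u_k-u_j)\rangle\ge-\delta_j-\delta_k$. Expanding $\|z_k-z_j\|^2$, we find

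$$
\lambda^2\|p_k-p_j\|^2+\|K(u_k-u_j)\|^2\le\|z_k-z_j\|^2+2\lambda(\delta_j+\delta_k). \tag{10}
$$

Take $j=k-1$ with $k\ge2$. By (4c), the left side is the $k$-th term of the series in Theorem 2.1. The right side is $\|r_{k-1}\|^2+2\lambda(\delta_{k-1}+\delta_k)$, which is summable by Lemma A.1. So the series converges, and in particular $Ku_k+v_k\to Y$.

Take $j=1$. Since $\{z_k\}$ is bounded, so are $\{p_k\}$ and $\{Ku_k\}$, and therefore $\{v_k\}$. As $T$ is continuous and $\dim H<\infty$, the values $T(Y-Ku_k)$ are bounded. By Lemma A.1, the values $J(u_k)$ are bounded above. Thus $\{u_k\}$ is bounded by Assumption A ii).

Finally, let $(\tilde u,\tilde v)$ be a weak cluster point. Then $K\tilde u+\tilde v=Y$ and $\tilde v\in\mathcal C$. Being convex and lower semi-continuous, $J$ is weakly lower semi-continuous, so $J(\tilde u)\le\limsup_kJ(u_k)\le J_*$. Hence $(\tilde u,\tilde v)$ solves (2). ∎

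**Remark A.3** (The hypotheses as printed in [6]).

i) Assumption A is printed there with $T(Ku-y)$, for all $y\in H$. The sign is immaterial when $T$ is even, as it is for the linear and the squared residuals used in [6].

For general $T$, our proof also works under the printed assumption whenever (1) has a solution. Taking $y=-Y$ gives $u^\circ$, a constant minimizing sequence serves in (7), and $T(Ku_k-Y)$ replaces $T(Y-Ku_k)$ in the last proof. Solvability is clearly necessary for the theorem, and the printed sign does not guarantee it: take $U=H=\mathbb R$, $K=\mathrm{Id}$, $T(v)=\max(v,0)$, $q=1$ and $J(u)=e^{-u}$.

ii) The convexity of $\mathcal C$ is asserted after [6, (9)] and used throughout that paper, so we have made it part of the setting. It holds whenever each of the convex functions $f_S=\langle\omega^S,\Lambda(\cdot)\rangle$ is linear or non-negative.

iii) The continuity of $T$ is obvious for finite $\mathcal S$. For infinite $\mathcal S$ it holds because a pointwise bounded family of convex functions on $H$, here $\{f_S\}$, is equi-Lipschitz on bounded sets [11, Thm. 10.6].

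*Proof of Theorem 2.3.* Here a saddle point is given, and we use the classical Lyapunov function (cf. [5, 13]). Put

$$
a_k=K(u_k-\hat u),\qquad b_k=\lambda(p_k-\hat p),\qquad N_k=\|a_k\|^2+\|b_k\|^2,
$$

and for $k\ge1$ let $\alpha_k=a_k-a_{k-1}$ and $\beta_k=b_k-b_{k-1}$.

Inequality (4b) with $u=\hat u$ gives $\lambda D(u_k)\le\langle a_k,b_k\rangle$. Adding $\lambda\langle\hat p,v_k-\hat v\rangle\le0$ to (4a) with $v=\hat v$, and using (4c), gives $\langle b_k+\alpha_k,a_k+\beta_k\rangle\le0$. Together with (3), these yield

$$
0\le\lambda D(u_k)\le-\langle a_k,\alpha_k\rangle-\langle b_k,\beta_k\rangle-\langle\alpha_k,\beta_k\rangle=\tfrac12\big(N_{k-1}-N_k-\|\alpha_k+\beta_k\|^2\big).
$$

Hence $N_k\le N_0\le(\|K\hat u\|+\lambda\|\hat p\|)^2$ for all $k$. At the step in question $\|\alpha_k\|\le\tau$ and $\|\beta_k\|\le\tau$. The Cauchy–Schwarz inequality, applied to the three inner products, now gives $\lambda D(u_k)\le\tau\sqrt{2N_0}+\tau^2$. ∎

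## References

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3:1–122, 2011.

[2] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016. arXiv:1406.4834.

[3] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55:293–318, 1992.

[4] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

[5] M. Fortin and R. Glowinski. *Augmented Lagrangian Methods*. North-Holland, 1983.

[6] K. Frick, P. Marnitz and A. Munk. Statistical multiresolution Dantzig estimation in imaging: fundamental concepts and algorithmic framework. *Electron. J. Stat.* 6:231–268, 2012. arXiv:1101.4373.

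[7] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16:964–979, 1979.

[8] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29:341–346, 1962.

[9] M. J. Neely. A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs. arXiv:1412.0791, 2014.

[10] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM J. Control* 13:271–273, 1975.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] E. K. Ryu, Y. Liu and W. Yin. Douglas–Rachford splitting and ADMM for pathological convex optimization. *Comput. Optim. Appl.* 74:747–778, 2019. arXiv:1801.06618.

[13] B. F. Svaiter. A simplified proof of weak convergence in Douglas–Rachford method. *Oper. Res. Lett.* 47:291–293, 2019. arXiv:1809.00967.

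[14] H. Yu and M. J. Neely. A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs. *SIAM J. Optim.* 27:759–783, 2017. arXiv:1512.08370.

Numbered statements are cited from the arXiv versions where these are listed.
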